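# Full Conformal Sets for Beta Regression Reach Both Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates and proportions are commonly modelled by beta regression, and full conformal prediction turns such a model into a prediction set with finite-sample coverage. This set is usually located by bisection or replaced by its convex hull. We ask what the exact set looks like near 0 and 1. For both quantile and Pearson residuals, we prove that it contains a neighbourhood of each endpoint. This holds for almost every data set when the precision is constant, and under a depth condition, satisfied in large samples, when it depends on covariates. The set is therefore either disconnected or equal to $(0,1)$, and its convex hull is $(0,1)$.

For quantile residuals and large $n$, the set consists of a central interval and two boundary pieces of length $\exp\{-e^{(\kappa+o(1))n}\}$. We identify $\kappa$ and show that it does not depend on the law of the response. For Pearson residuals the pieces are only exponentially small. With many covariates, every interval inside the Pearson set can undercover by a fixed margin. Logit-normal regression has no boundary pieces in large samples, and a simple change of score removes them from beta regression without losing validity.

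**Keywords:** Beta regression, Connectedness, Full conformal prediction, Masking, Quantile residuals

## 1 Introduction

Responses confined to the unit interval are often analysed by beta regression (Ferrari and Cribari-Neto, 2004; Smithson and Verkuilen, 2006), or by normal regression on the logit scale. Wu, Leisen and Rubio (2026) combined both models with conformal prediction (Vovk et al., 2022). As the non-conformity score they recommend the quantile residual of Dunn and Smyth (1996), which is equivalent to the distributional score of Chernozhukov et al. (2021). Their full conformal procedure refits the model at each candidate response and reports the convex hull of the accepted candidates. It finds the endpoints by a binary search that treats 0 and 1 as rejected. They observed no disconnected sets, and mention them as a possibility in small samples.

The shape of a full conformal set is understood in only a few settings. Lei (2019) gave a leverage condition under which the lasso set is an interval. Ndiaye and Takeuchi (2023) developed root-finding methods for sets assumed to be intervals. In a setting with no fitted model, Feng (2026) proved star-shapedness for a class of energy scores, and gave a two-observation example in which a convex score produces a disconnected set. For parametric models, Eck and Crawford (2019) bounded the Lebesgue measure of the difference between conformal and oracle sets. Such bounds cannot detect small, distant components, although these determine the convex hull. Separately, the beta maximum likelihood estimator is known to have unbounded influence near 0 and 1 (Ribeiro and Ferrari, 2023).

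None of these results says whether an extreme candidate is accepted. Full conformal prediction inserts every candidate into the fit, so the answer depends on how the residuals are *ranked* once the estimator has broken down. Unbounded influence does not settle this. Least squares also has unbounded influence, yet it ordinarily rejects extreme candidates.

In this work we determine the ranking. In beta regression, the quantile residual of an extreme candidate tends to a finite limit, while the conformal threshold diverges. This is a strong form of what the outlier literature calls masking and swamping (Barnett and Lewis, 1994). As a result, the set is almost surely disconnected for all large $n$, even when the model is correct and the dimension is fixed. To our knowledge, this has not been shown before for a standard parametric model and score. We also find the sharp scale of the boundary pieces, and prove that the rest of the set is exactly one interval.

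Section 2 fixes the models, and Section 3 describes the conformal set and the mechanism at work. Section 4 states the results, Section 5 gives two examples, and Section 6 discusses consequences and limitations. The proofs are in Appendix A.

## 2 Regression Models on the Unit Interval

The training observations are $(\xi_i,y_i)\in\mathbb R^p\times(0,1)$, $i=1,\dots,n$. The index 0 refers to the new observation. We write $N=n+1$, $x_i=(1,\xi_i^\top)^\top$ and $z_i=\operatorname{logit}y_i$. The symbol $\sum$ denotes a sum over $i=0,\dots,n$, and $\sum'$ a sum over $i=1,\dots,n$.

Both models have parameter $\zeta=(\theta,\gamma)$ and use
$$
\eta_i=x_i^\top\theta,\qquad \tau_i=x_i^\top\gamma,\qquad \phi_i=e^{\tau_i}.
$$
Let $\tilde\gamma$ be the slope part of $\gamma$. The precision is *constant* if we impose $\tilde\gamma=0$, and *variable* if $\gamma$ is unrestricted.

### 2.1 Beta Regression

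The response has mean $\mu_i=\operatorname{expit}\eta_i$ and a beta distribution with shapes $a_i=\mu_i\phi_i$ and $b_i=(1-\mu_i)\phi_i$. Let $F_i$ be its distribution function evaluated at $y_i$. The quantile and Pearson scores are
$$
r_i^Q=|\Phi^{-1}(F_i)|,\qquad r_i^P=|y_i-\mu_i|\sqrt{\frac{1+\phi_i}{\mu_i(1-\mu_i)}}.
$$

### 2.2 Logit-Normal Regression

Here $z_i$ is normal with mean $\eta_i$ and variance $1/\phi_i$. Both scores equal $\sqrt{\phi_i}\,|z_i-\eta_i|$. With constant precision, they give the same conformal set as the raw residual.

## 3 Full Conformal Prediction near the Boundary

### 3.1 The Exact Prediction Set

Fix $\alpha\in(0,1)$, put $k=\lceil(1-\alpha)N\rceil$, and assume $k\le n$. For a candidate $y$, set $y_0=y$ and take a global maximizer of the likelihood of all $N$ observations. A choice among several maximizers must ignore the order of the data, and a fixed default is used if there is none.

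Let $q(y)$ be the $k$th smallest of the resulting training scores $r_1,\dots,r_n$. The exact full conformal set is
$$
\mathcal C=\{y\in(0,1):r_0\le q(y)\}.
$$
Under exchangeability, $\Pr(Y_0\in\mathcal C)\ge1-\alpha$. The coverage equals $k/N$ if the scores are almost surely distinct (Vovk et al., 2022).

### 3.2 The Cost of an Extreme Candidate

The boundary behaviour is governed by
$$
D=\min\Big\{\sum|x_i^\top v|:\ x_0^\top v=1\Big\}. \tag{1}
$$
Its reciprocal is the $\ell_1$ leverage of $x_0$, an instance of the sensitivities of Langberg and Schulman (2010). Clearly $1\le D\le N$.

Let $\bar x=(1,\bar\xi^\top)^\top=N^{-1}\sum x_i$. If $x_0=\bar x$, the triangle inequality gives $D=N$. Otherwise, perturbing $v=(1,0,\dots,0)^\top$ gives $D<N$, and we define
$$
x^\dagger=(1,\xi^{\dagger\top})^\top=\frac{N\bar x-Dx_0}{N-D}.
$$

The following heuristic explains the role of $D$. A candidate $y=e^{-T}$ contributes $-a_0T$ to the log-likelihood, so a large $T$ forces $a_0$ towards zero. The cheapest way to achieve this moves $\theta$ along a minimizer of (1), at a cost of about $D\log(1/a_0)$. The two terms balance at $a_0T=D$, where $F_0\approx y^{a_0}=e^{-D}$. The candidate's score thus stops growing. Meanwhile, the fitted training means move towards 0 or 1, and their scores diverge.

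## 4 Theoretical Results

The first result is deterministic. It uses the following assumptions.

- **A1.** The vectors $x_0,\dots,x_n$ span $\mathbb R^{p+1}$, and no $\theta$ satisfies $x_i^\top\theta=z_i$ for $k$ training indices.
- **A2** (quantile score only). No $v\ne0$ satisfies $x_i^\top v=0$ for $k$ training indices.
- **A3** (variable precision only). We have $x_0\neq\bar x$, and there is an integer $j$ with two properties. No $\theta$ satisfies $x_i^\top\theta=z_i$ for $j$ training indices. Every open halfspace whose boundary passes through $\bar\xi$ or $\xi^\dagger$ contains at least $j$ training covariates.

**Proposition 1 (Acceptance of the boundary).** *Consider beta regression under the applicable assumptions among A1–A3. A maximum likelihood estimate exists for every candidate. As $y\downarrow0$,*
$$
F_0\to e^{-D},\qquad r_0^P\to0 .
$$
*The threshold $q(y)$ tends to infinity for the quantile score, and stays bounded away from zero for the Pearson score. The symmetric statements hold as $y\uparrow1$. Hence, for either score and some $\delta>0$,*
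$$
(0,\delta)\cup(1-\delta,1)\subseteq\mathcal C .
$$
*In particular, the convex hull of $\mathcal C$ is $(0,1)$, and $\mathcal C$ is disconnected unless it equals $(0,1)$.*

If the training data have a joint density and $k\ge p+2$, then almost surely A1 and A2 hold for every $x_0$. Assumption A3 is a condition on halfspace depth (Tukey, 1975). By Lemma 4, it holds for large $n$ with $j=p+2$ in the setting of Proposition 2.

For the large-sample results, $p\geq1$ and $\xi_0$ are fixed. We write $X=(1,\xi^\top)^\top$ and impose two conditions.

- **C1.** The training observations are i.i.d. copies of $(\xi,Y)$. The density of $\xi$ is positive on an open convex set $\Omega$ and zero elsewhere. Given $\xi$, the response has a positive density on $(0,1)$. For every $c>0$, $\mathbb E[e^{c\|\xi\|}\log^2\{Y(1-Y)\}]<\infty$.
- **C2.** The expected log-likelihood of the working model has a unique maximizer $\zeta^*$, at which its Hessian is nonsingular.

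Both conditions hold for a correctly specified model with nondegenerate Gaussian covariates, and they also allow misspecification.

Let $q^*$ be the $(1-\alpha)$-quantile of the score at $\zeta^*$. The *oracle interval* $I^*$ consists of the responses whose score at $(x_0,\zeta^*)$ is at most $q^*$. Write $W(T)=[e^{-T},1-e^{-T}]$. For $\xi_0\ne\mathbb E\xi$, define
$$
v^*=\mathop{\rm arg\,min}_{x_0^\top v=1}\mathbb E|X^\top v|,\qquad
\kappa=\frac{\mathbb E|X^\top v^*|}{Q_{1-\alpha}(|X^\top v^*|)}, \tag{2}
$$
where $Q_{1-\alpha}$ denotes the $(1-\alpha)$-quantile. Lemma 4 shows that $v^*$ is unique.

**Proposition 2 (Large-sample shape).** *Consider beta regression with constant or variable precision. Assume C1–C2 and $\xi_0\ne\mathbb E\xi$.*

*(i) Use the quantile score, and fix $\varepsilon\in(0,\kappa)$. Almost surely, for all large $n$,*
$$
\mathcal C\cap W(e^{(\kappa-\varepsilon)n})\ \text{is a compact interval } I_n,
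\qquad (0,1)\setminus W(e^{(\kappa+\varepsilon)n})\subseteq\mathcal C .
$$

*(ii) Use the Pearson score, and suppose that the closure of $I^*$ lies in $(0,1)$. There are constants $0<c_1<c_2$ such that, almost surely, for all large $n$,*
$$
\mathcal C\cap W(c_1n)\ \text{is a compact interval } I_n,
\qquad (0,1)\setminus W(c_2n)\subseteq\mathcal C .
$$

*In both cases the endpoints of $I_n$ converge to those of $I^*$.*

Thus $\mathcal C$ eventually has at least three components, and its limit in Hausdorff distance is $I^*\cup\{0,1\}$. The constant $\kappa$ depends only on $\alpha$, $\xi_0$ and the law of the covariates. It is the same for constant and variable precision.

The logit-normal model behaves differently, even when the refit is free to inflate the variance at $x_0$.

**Proposition 3 (Logit-normal sets are intervals).** *Consider logit-normal regression with constant or variable precision, under C1–C2. Almost surely, for all large $n$, the whole set $\mathcal C$ is a compact subinterval of $(0,1)$. Its endpoints converge to those of $I^*$.*

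For beta regression, one might report only the central component of $\mathcal C$. This forfeits the distribution-free guarantee.

**Proposition 4 (Loss of coverage).** *Let $\alpha\le1/4$. There is a fixed response density, compactly supported in $(0,1)$, with the following property. Let the observations be i.i.d., with a covariate that is independent of $Y$ and uniform on $\lfloor n/5\rfloor$ factor levels. Fit constant-precision beta regression with one mean per level, and use the Pearson score. For all large $n$, every interval $I\subseteq\mathcal C$ chosen from the training data and the new covariate satisfies*
$$
\Pr(Y_0\in I)\le1-\alpha-\alpha/12 .
$$

There is a simple remedy. Chen et al. (2016) and Lei (2019) restrict the candidates to a smaller range, at a small cost in coverage. Placing the restriction inside the score avoids that cost.

**Proposition 5 (A valid interval).** *Choose deterministic $T_n\ge\sqrt n$ with $T_n=o(n)$. Assign the score $+\infty$ to every observation, training or candidate, whose response lies outside $W(T_n)$. Under exchangeability, the resulting conformal set has coverage at least $1-\alpha$. In either case of Proposition 2, it almost surely equals $I_n$ for all large $n$.*

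## 5 Examples

### 5.1 Nine Observations

Take the responses $0.30,0.35,\dots,0.70$, no covariates, the Pearson score and $\alpha=0.1$. Then $k=9$, so $y$ is accepted exactly when $|y-\mu|\le\max_{i\ge1}|y_i-\mu|$.

Put $U=-\sum\log y_i$ and $V=-\sum\log(1-y_i)$. By the series for the digamma function, the likelihood equations are
$$
\frac UN=\sum_{j\ge0}\frac{b}{(a+j)(a+b+j)},\qquad
\frac VN=\sum_{j\ge0}\frac{a}{(b+j)(a+b+j)} .
$$
The ratio of corresponding terms lies between $b/a$ and $(b/a)^2$. For $y\le1/2$ we have $U\ge V$, and therefore
$$
V/U\le\mu/(1-\mu)\le\sqrt{V/U}.
$$
The training data contribute $6.5578\ldots$ to both $U$ and $V$.

- For $y=0.5$, we have $\mu=0.5$ and the candidate is accepted.
- For $y=0.1$, we have $0.429<\mu\le0.5$ and the candidate is rejected.
- For every $y\le10^{-7}$, we have $\mu<0.35$ and the candidate is accepted.

By symmetry, $\mathcal C$ has at least three components, all visible in ordinary floating-point arithmetic.

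### 5.2 Gaussian Covariates

Let $\xi$ be Gaussian, and let $\Delta>0$ be the Mahalanobis distance of $\xi_0$ from its mean. Standardize so that $\xi_0=(\Delta,0,\dots,0)^\top$, and let $G$ be the first coordinate of $\xi$. Let $s>0$ solve $2\Phi'(s)=\Delta\{2\Phi(s)-1\}$. Then $X^\top v^*=(G+s)/(\Delta+s)$ satisfies the first-order condition for (2), so
$$
\kappa=\frac{\mathbb E|G+s|}{Q_{1-\alpha}(|G+s|)} .
$$
As $\Delta\to0$, $\kappa\to1$. As $\Delta\to\infty$, $\kappa\to\sqrt{2/\pi}/\Phi^{-1}(1-\alpha/2)$, which is about $0.485$ for $\alpha=0.1$.

## 6 Discussion

For beta regression, the exact conformal set, its convex hull and the output of bisection are three different objects. The coverage inequalities of Wu et al. (2026) remain true, but for the hull of the exact set they hold trivially. Proposition 2 also helps explain why their computations behave well. For large $n$, a bisection with fixed tolerance that starts in $I_n$ never meets the boundary pieces, and it returns $I_n$ up to that tolerance. Proposition 5 identifies an exactly valid procedure whose set is eventually this interval.

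The results give a further reason to prefer quantile residuals. Their boundary pieces are doubly exponentially small. Those of Pearson residuals can be reached numerically and can carry substantial probability.

Several questions remain open. Proposition 2 leaves a transition window undecided, so we have not shown that there are exactly three components. We have not found the sharp constant for the Pearson score, or shown that A3 is necessary. Proposition 4 concerns the Pearson score with a number of parameters proportional to $n$. All results assume the logit link and global maximization of the likelihood. Other links, and gamma or Dirichlet regression, would be natural extensions.

## Appendix A. Proofs of Technical Results

Replacing every response $y_i$ by $1-y_i$, and $\theta$ by $-\theta$, preserves the problem. In the beta model it therefore suffices to treat $y\le1/2$. We put
$$
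T=\log(1/y),\qquad L=\log(e+T/N).
$$
Superscripts $+$ and $-$ denote positive and negative parts, $\psi$ is the digamma function, and $c,C$ are positive constants that may change from line to line.

For a generic observation, define $u=-\log\{y(1-y)\}$, $m=\phi\mu(1-\mu)$ and
$$
K=\mu\log\frac\mu y+(1-\mu)\log\frac{1-\mu}{1-y},\qquad t=-\log\min(F,1-F).
$$
Since $t$ is a strictly increasing function of $r^Q$, we may use it as the score. We write $t_{(k)}$ for the corresponding threshold. We will use the bounds
$$
u\ge\max(1,|z|),\qquad 2(y-\mu)^2\le K\le u,\qquad \tfrac14e^{-|\eta|}\le\mu(1-\mu)\le e^{-|\eta|},
$$
where the lower bound on $K$ is Pinsker's inequality. Up to terms free of the parameters, the beta log-likelihood is $\mathcal L=\sum\ell_i$, where
$$
\ell=a\log y+b\log(1-y)-\log B(a,b).
$$

### A.1 Lemmas

**Lemma 1 (Beta estimates).** *The following hold with absolute constants.*

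*(a)* $\ell=\tau-|\eta|-\frac12\log(1+m)-\phi K+O(1)$.

*(b)* $|\eta|-u\le t\le|\eta|+C(1+\phi)u$.

*(c) If $y<\mu$, then $e^\ell/a\le F\le(1-y/\mu)^{-1}e^\ell/a$, where*
$$
\frac{e^\ell}a=(1-\mu)\frac{\Gamma(1+\phi)}{\Gamma(1+a)\Gamma(1+b)}\,y^a(1-y)^b .
$$

*(d)* $\partial_\eta\ell=1-2\mu+m\{z-\psi(1+a)+\psi(1+b)\}$, *and* $\big|\eta\,\partial_\eta\ell+|\eta|-\eta mz\big|\le1+2\phi^2$.

*Proof.* Uniformly in $a>0$,
$$
\log\Gamma(a)=(a-1)\log a-a+\tfrac12\log(1+a)+O(1).
$$
Applying this to $a$, $b$ and $\phi$ gives
$$
\ell=\log m-\tfrac12\log\{1+ab/(1+\phi)\}-\phi K+O(1).
$$
Since $ab/(1+\phi)\in[m-1/4,m]$, part (a) follows.

As a function of $z$, $e^\ell$ is the density of $\operatorname{logit}Y$, with derivative $\phi(\mu-y)e^\ell$. Integrating this derivative to the left and to the right of $z$ gives
$$
\phi(\mu-y)F\le e^\ell\le aF,\qquad e^\ell\le b(1-F).
$$
This proves (c). It also gives $t\le\tau-\ell$, which with (a) proves the upper bound in (b). The lower bound follows from the Markov inequalities $1-F\le\mu/y$ and $F\le(1-\mu)/(1-y)$.

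For (d), differentiate and use $\psi(a)=\psi(1+a)-1/a$. The inequality follows from
$$
\big|\eta(1-2\mu)+|\eta|\big|\le1,\qquad |\eta|m\le\phi,\qquad |\psi(1+a)-\psi(1+b)|\le2\phi. \qquad\blacksquare
$$

The next lemma locates every global maximizer, uniformly in the candidate. It requires no concavity.

**Lemma 2 (The refitted parameters).** *Suppose that $x_0,\dots,x_n$ span $\mathbb R^{p+1}$ and $\sum'u_i\le AN$. Suppose also that, for some function $\rho\ge0$ and all admissible parameters,*
$$
\sum\tau_i+D\tau_0^--{\sum}'\phi_iK_i\le N\{A-\rho(\gamma)\}. \tag{3}
$$
*Then, for $y\le1/2$, every maximizer satisfies*
$$
\Big(\sum|\eta_i|-D\eta_0^-\Big)+N\rho(\gamma)+D\,|\eta_0^-+\tau_0^--L|\le CN, \tag{4}
$$
*where $C$ depends only on $A$. The first term is at least $D\eta_0^+$. If $\rho(\gamma)\geq c\|\gamma\|$, a maximizer exists.*

*If a maximizer also satisfies $\phi_0=O(1)$ and $\sum'(1+\phi_i)^2u_i=O(N)$, then*
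$$
\eta_0m_0z_0=D|\eta_0|+O(N). \tag{5}
$$

*Proof.* Let $v$ attain (1), and take $\theta=-Lv$, $\gamma=0$. Then $K_0\le e^{-L}T+\log2\le N+1$. Lemma 1(a) gives
$$
\sup\mathcal L\ge-DL-CN .
$$
For arbitrary parameters, Lemma 1(a) and (3) give
$$
\mathcal L\le-\sum|\eta_i|-D\tau_0^--N\rho(\gamma)-\phi_0K_0+CN .
$$
If $\rho(\gamma)\ge c\|\gamma\|$, this upper bound tends to $-\infty$ as $\|\zeta\|\to\infty$, so a maximizer exists.

Put $s=\eta_0^-+\tau_0^-$. We have $K_0\ge\mu_0T-\log2$, $\mu_0\ge e^{-\eta_0^-}/2$ and $T=N(e^L-e)$. Since $K_0\ge0$ and $D\le N$,
$$
\phi_0K_0\ge e^{-\tau_0^-}K_0\ge\tfrac N2e^{L-s}-CN\ge2D(L-s)^+-CN .
$$
Comparing the two bounds on $\mathcal L$ at a maximizer proves (4). By (1), $\sum|\eta_i|\ge D|\eta_0|$, so the first term of (4) is at least $D\eta_0^+$.

At a maximizer, $\sum\eta_i\,\partial_\eta\ell_i=0$. By Lemma 1(d) and $|\eta_im_iz_i|\le\phi_iu_i$, this gives $\eta_0m_0z_0=\sum|\eta_i|+O(N)$. By (4), $\sum|\eta_i|=D|\eta_0|+O(N)$, which proves (5). ∎

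**Lemma 3 (Depth controls the precision).** *Suppose $D<N$. Suppose that, for each $\xi\in\{\bar\xi,\xi^\dagger\}$, every unit vector $w$ and every $\theta$,*
$$
\sum_{i\ge1:\ w^\top(\xi_i-\xi)\ge r}K_i\ge\delta N,
$$
*where $r,\delta>0$. Then (3) holds with $\rho(\gamma)=c\|\gamma\|$. The constants depend only on $r$, $\delta$, and upper bounds for $\|\bar\xi\|$, $\|\xi^\dagger\|$ and $N/(N-D)$.*

*Proof.* We have
$$
\sum\tau_i+D\tau_0^-=\max\{N\bar x^\top\gamma,\ (N-D)x^{\dagger\top}\gamma\}.
$$
Let $(\beta,x)$ be $(1,\bar x)$ or $(1-D/N,x^\dagger)$, and put $s=x^\top\gamma+r\|\tilde\gamma\|$. Choose $w$ with $\tilde\gamma=\|\tilde\gamma\|w$. In the corresponding halfspace $\tau_i\ge s$, so
$$
\beta x^\top\gamma-\frac1N{\sum}'\phi_iK_i\le\beta s-\delta e^s-\beta r\|\tilde\gamma\|\le C-\beta(|s|+r\|\tilde\gamma\|).
$$
Finally, $\|\gamma\|\le|s|+(1+r+\|\xi\|)\|\tilde\gamma\|$. ∎

In the next two lemmas, and in Sections A.3 and A.4, assertions hold almost surely for all large $n$, with deterministic constants. We use two standard uniform laws of large numbers: one for Vapnik–Chervonenkis (VC) classes of sets, and one for continuous families with a compact index set and an integrable envelope (van der Vaart, 1998, Chapter 19).

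**Lemma 4 (Random designs).** *Assume C1.*

*(a) For each $\varepsilon>0$ there is $\delta>0$ such that, for every $\theta$, all but $\varepsilon n$ training points satisfy both $|z_i-\eta_i|\ge\delta(1+\|\theta\|)$ and $|y_i-\mu_i|\ge\delta$.*

*(b) If $\xi_0\ne\mathbb E\xi$, then $v^*$ is unique, $D/N\to d:=\mathbb E|X^\top v^*|\in(0,1)$, and $\xi^\dagger$ converges to a point of $\Omega$.*

*(c) For some $r,c>0$, every halfspace $\{\xi:w^\top(\xi-\bar\xi)\ge r\}$ with $\|w\|=1$ contains at least $cn$ training covariates. In case (b), the same holds for $\xi^\dagger$.*

*Proof.* (a) Let $Z=\operatorname{logit}Y$. No hyperplane through the origin carries mass under the law of $(X,Z)$. By compactness of the unit sphere,
$$
\sup_{\|\nu\|=1}\Pr\{|\nu^\top(X,Z)|\le\delta\}\to0\quad\text{as }\delta\downarrow0 .
$$
These slabs form a VC class. Taking $\nu$ proportional to $(-\theta,1)$ gives the first inequality for all but $\varepsilon n/2$ points. All but $\varepsilon n/2$ of the $z_i$ lie in a fixed bounded interval. There the first inequality implies the second, after $\delta$ is decreased.

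(b) The function $v\mapsto\mathbb E|X^\top v|$ is a norm, and it is differentiable away from zero. A constrained minimizer $v$, with value $d>0$, satisfies
$$
\mathbb E[X\operatorname{sign}(X^\top v)]=d\,x_0. \tag{6}
$$
If $X^\top v$ had constant sign on $\Omega$, (6) would force $x_0=\mathbb EX$. Hence it changes sign.

If $v'$ is another minimizer, equality in the triangle inequality gives $(X^\top v)(X^\top v')\ge0$ on $\Omega$. Then $X^\top v'$ vanishes on the part of the hyperplane $X^\top v=0$ inside $\Omega$. Thus $v'$ is proportional to $v$, and the constraint gives $v'=v$.

The empirical norms $N^{-1}\sum|x_i^\top v|$ converge uniformly on compact sets, so $D/N\to d$. Subtracting (6) from $\mathbb EX$ shows that $1-d=2\Pr(X^\top v^*<0)>0$ and
$$
\xi^\dagger\to\frac{\mathbb E\xi-d\xi_0}{1-d}=\mathbb E(\xi\mid X^\top v^*<0)\in\Omega .
$$

(c) Let $\xi^\circ\in\Omega$ be the limit of the centre in question. Choose $r$ so that the ball of radius $4r$ about $\xi^\circ$ lies in $\Omega$. Then $\Pr\{w^\top(\xi-\xi^\circ)\ge2r\}$ is positive and continuous in $w$, hence bounded below. The uniform law for halfspaces completes the proof. ∎

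The last lemma compares the speed of the candidate's residual with that of the threshold, as Lei (2019) does for the lasso.

**Lemma 5 (The central interval).** *Assume C1–C2, for either model and either score. Let $J\subset(0,1)$ be a compact interval containing $I^*$ in its interior. Suppose that maximizers exist for all $y\in J$ and lie in a fixed compact set. Then $\mathcal C\cap J$ is a compact interval whose endpoints converge to those of $I^*$.*

*Proof.* On compact parameter sets, the log-density and its first two derivatives have the integrable envelope $Ce^{C\|\xi\|}u^2$. By the uniform law and C2, the maximizers converge to $\zeta^*$ uniformly in $y\in J$. The averaged Hessian is uniformly negative definite near $\zeta^*$, so the maximizer $\hat\zeta(y)$ is unique. The implicit function theorem gives $\|\hat\zeta'(y)\|\le C/N$.

Up to an increasing transformation, the score is $|R|$, where $R$ is $F-1/2$, the signed Pearson residual, or $\sqrt\phi(z-\eta)$. We express $q$ and $q^*$ on this scale. Near $\zeta^*$,
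$$
\|\nabla_\zeta R\|\le Ce^{C\|\xi\|}u. \tag{7}
$$
For $F$, this follows from $\|\nabla_\zeta F\|\le\mathbb E_\zeta\|\nabla_\zeta\ell\|$ and $\mathbb E_\zeta u=2\psi(\phi)-\psi(a)-\psi(b)$. The other two cases are direct.

The bound in (7) is integrable, so its maximum over the training sample is $o(n)$. Order statistics are 1-Lipschitz in the maximum norm. Hence $q(y)$ has Lipschitz constant $o(1)$ on $J$. In contrast, the candidate's residual $R_0(y)$ has derivative at least $c$ on $J$.

Both $R_0-q$ and $R_0+q$ are therefore continuous and strictly increasing. It follows that
$$
\mathcal C\cap J=\{y\in J:R_0-q\le0\le R_0+q\}
$$
is a compact interval. By C1, the quantile $q^*$ is unique and positive. Averaging (7) gives $q(y)\to q^*$ uniformly on $J$, and convergence of the endpoints follows. ∎

### A.2 Proof of Proposition 1

Here the constants may depend on the training data. Consider a set of training indices on which $x_i^\top\theta=z_i$ has no solution. Linear subspaces are closed, so the maximum of $|y_i-\mu_i|$ over this set is bounded below, uniformly in $\theta$. By A1, there is thus $\delta>0$ such that
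$$
\#\{i\ge1:|y_i-\mu_i|<\delta\}\le k-1\quad\text{for every }\theta. \tag{8}
$$

**Verification of (3).** With variable precision, the same argument gives (8) with $j$ in place of $k$. By A3 and compactness of the unit sphere, there is $r>0$ for which every halfspace in Lemma 3 contains $j$ training points. Lemma 3 therefore applies, and Lemma 2 gives existence.

With constant precision, (8) gives $\sum'K_i\ge2\delta^2$. Hence
$$
\mathcal L\le N\tau-2\delta^2e^\tau-\sum|\eta_i|+C, \tag{9}
$$
so a maximizer exists. Moreover, (3) holds with $\rho=\tau^++(1-D/N)\tau^-$.

In all cases, (4) shows that the $\phi_i$ are bounded above and that $\eta_0\ge-L-C$. In particular, $y/\mu_0\to0$.

**The fitted mean tends to zero.** If $D<N$, then (4) bounds $\gamma$ and gives $\eta_0=-L+O(1)\to-\infty$.

If $D=N$, then $x_0=\bar x$ and the precision is constant. Suppose that $\eta_0^-$ stays bounded along a sequence $y\downarrow0$. By (4), $\theta$ is bounded and $\phi$ is of order $1/T$. Pass to a subsequence along which $\theta$ converges. We have
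$$
\partial_\tau\ell=a\log y+b\log(1-y)+\phi\psi(\phi)-a\psi(a)-b\psi(b),
$$
and $a\psi(a)\to-1$ as $a\downarrow0$. The likelihood equation for $\tau$ therefore gives $a_0T\to N$. By Lemma 1(d), the limiting equation for $\theta$ is
$$
\sum(1-2\mu_i)x_i=N(1-\mu_0)x_0,\qquad\text{that is,}\qquad 2\sum\mu_ix_i=N\mu_0x_0 .
$$
Its first coordinate is $2\sum\mu_i=N\mu_0$. Taking the inner product with $\theta$ then gives $\sum\mu_i(\eta_i-\eta_0)=0$. Since $\sum(\eta_i-\eta_0)=0$ as well,
$$
\sum(\mu_i-\mu_0)(\eta_i-\eta_0)=0 .
$$
Strict monotonicity of expit forces $\mu_i=\mu_0>0$ for all $i$. This contradicts $2\sum\mu_i=N\mu_0$. Thus $\eta_0\to-\infty$ in this case too.

**The scores.** Dividing (5) by $|\eta_0|$ gives $m_0|z_0|\to D$, and hence $a_0T\to D$. Since $\mu_0\to0$, $y/\mu_0\to0$ and $\phi_0\le C$, Lemma 1(c) gives $F_0\to e^{-D}$. Also,
$$
r_0^P\le\sqrt{1+\phi_0}\,e^{\eta_0/2}\quad\text{whenever }y\le\mu_0, \tag{10}
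$$
so $r_0^P\to0$.

Because $r_i^P\ge2|y_i-\mu_i|$, the Pearson threshold is at least $2\delta$, by (8). Under A2, the $k$th smallest of $|x_1^\top v|,\dots,|x_n^\top v|$ is continuous and positive on the unit sphere. Since $\|\theta\|\to\infty$, Lemma 1(b) gives $t_{(k)}\to\infty$. For either score, all sufficiently small $y$ are accepted. ∎

### A.3 Proofs of Propositions 2 and 5

**Uniform control of the fit.** Take $\varepsilon$ in Lemma 4(a) smaller than half the constant $c$ in Lemma 4(c). Then the hypothesis of Lemma 3 holds with constants independent of $n$. Since $D/N\to d>0$, Lemma 2 gives, uniformly in $y\le1/2$,
$$
\|\gamma\|\le C,\qquad \eta_0=-L+O(1),\qquad \sum|\eta_i|=DL+O(N),\qquad \|\theta\|\le CL. \tag{11}
$$
The last bound uses convergence of the empirical norm in Lemma 4(b). By (11) and C1, $\sum'(1+\phi_i)^2u_i\le CN$. Thus (5) holds, and Lemma 1(b) gives
$$
{\sum}'\big|t_i-|\eta_i|\big|\le CN. \tag{12}
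$$

**Quantile score: the rejected range.** By (11), $\mu_0\ge c/(e+T)$. Hence $y\le\mu_0/2$ once $T$ exceeds a constant $T_*$. Also, $a_0T\ge ce^{-L}T\ge c\min(T,N)$. For large $T_*$, Lemma 1(c) therefore gives $F_0<1/2$ and
$$
t_0=a_0T+O(1)\ge c\min(T,N)-C. \tag{13}
$$
By (11) and (12),
$$
t_{(k)}\le\frac{\sum't_i}{n-k+1}\le CL .
$$
If $T_*\le T\le N$, then $L\le2$, so the candidate is rejected after $T_*$ is enlarged. If $T\ge N$ and $L\le\varepsilon_0N$, it is also rejected, for a sufficiently small constant $\varepsilon_0\in(0,\kappa/2)$.

**Quantile score: the transition.** In this step, all estimates are uniform over $L\ge\varepsilon_0N$. Equation (5) gives $m_0|z_0|=D+O(1)$. We have $m_0|z_0|=a_0(1-\mu_0)\{T+\log(1-y)\}$, where $a_0T\le CN$ and $\mu_0\le Ce^{-L}$. Thus (13) yields
$$
t_0=D+O(1)=\{d+o(1)\}n .
$$

Put $v=-\theta/L$. By (11), $v$ is bounded, $x_0^\top v\to1$, and $N^{-1}\sum|x_i^\top v|\to d$. Uniqueness in Lemma 4(b) forces $v\to v^*$. With (12), this gives
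$$
\frac1n{\sum}'\Big|\frac{t_i}L-|x_i^\top v^*|\Big|\to0 .
$$
The variable $|X^\top v^*|$ has a continuous distribution whose support is an interval. Its $(1-\alpha)$-quantile $Q$ is therefore unique and positive. Hence $t_{(k)}=\{Q+o(1)\}L$.

Since $\kappa=d/Q$, the candidate is rejected if $\varepsilon_0N\le L\le(\kappa-\varepsilon/2)n$, and accepted if $L\ge(\kappa+\varepsilon/2)n$. Together with the previous step, this gives rejection for $T_*\le T\le e^{(\kappa-\varepsilon)n}$ and acceptance for $T\ge e^{(\kappa+\varepsilon)n}$.

Enlarge $T_*$ so that $J=W(T_*)$ contains $I^*$ in its interior. By (11), Lemma 5 applies on $J$. This proves (i).

**Pearson score.** Lemma 4(a), with $\varepsilon<(1-\alpha)/2$, gives $q(y)\ge2\delta$ for all $y$. By (10) and (11), $r_0^P\le Ce^{-L/2}$ for $T\ge T_*$. Thus every candidate with $T\ge c_2n$ is accepted, if $c_2$ is large enough.

Now let $T\le c_1n$, where $c_1\le1$. By (11), the fit lies in a compact set that does not depend on $c_1$, and we may take this set to contain $\zeta^*$. On it, $|\ell_0|/N\le Cc_1+o(1)$. By the uniform law and C2, the fits are uniformly as close to $\zeta^*$ as we wish, provided $c_1$ is small. By (7), the thresholds are then as close to $q^*$ as we wish.

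Fix $J$ as in Lemma 5. The Pearson score at $x_0$ is jointly continuous in $y\in[0,1]$ and $\zeta$. Outside $J$, its value at $\zeta^*$ exceeds $q^*$ by a fixed amount. Hence every candidate in $W(c_1n)\setminus J$ is rejected for small $c_1$. Lemma 5 completes the proof of (ii). ∎

**Proposition 5.** The modified score treats all observations alike, so the usual coverage bound applies. By C1, $\max_{1\le i\le n}u_i=o(\sqrt n)$ almost surely. Eventually, therefore, no training score is modified. The modified set is then $\mathcal C\cap W(T_n)$, which equals $I_n$ by Proposition 2. ∎

### A.4 Proof of Proposition 3

Put $R_i^2=\phi_i(z_i-\eta_i)^2$, $\bar\tau=\bar x^\top\gamma$ and $\lambda=1+\|\theta\|$. Up to a constant, twice the log-likelihood is $N\bar\tau-\sum R_i^2$. Lemma 4(a) and (c) give
$$
{\sum}'R_i^2\ge cNe^s,\qquad s=\bar\tau+2\log\lambda+r\|\tilde\gamma\|.
$$
Twice the average log-likelihood is thus at most $s-ce^s-2\log\lambda-r\|\tilde\gamma\|$. This tends to $-\infty$ as $\|\zeta\|\to\infty$, so a maximizer exists.

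At a maximizer, the equation for the intercept of $\gamma$ gives $\sum R_i^2=N$. Compare the maximizer with $\theta=0$ and constant precision $N/\sum z_i^2$. Writing $M=1+z_0^2/N$, we obtain
$$
\lambda^2e^{\bar\tau+r\|\tilde\gamma\|}\le C,\qquad e^{-\bar\tau}\le\frac1N\sum z_i^2\le CM. \tag{14}
$$
In particular, the fit is bounded whenever $z_0$ is bounded.

Now suppose that $y$ is accepted. Then $R_0^2\le N/(n-k+1)\le C$. If $\tilde\gamma\ne0$, put $\omega_i=\tilde\gamma^\top(\xi_i-\bar\xi)/\|\tilde\gamma\|$, so that $\tau_i=\bar\tau+\omega_i\|\tilde\gamma\|$. The equations for $\gamma$ give $\sum\omega_iR_i^2=0$. Discarding the terms with $\omega_i>r/2$, and using C1 and (14), we find
$$
\frac{rN}2=\sum\Big(\frac r2-\omega_i\Big)R_i^2
\le C+CN\lambda^2e^{\bar\tau+r\|\tilde\gamma\|/2}
\le C+CNe^{-r\|\tilde\gamma\|/2}.
$$
Hence $\|\tilde\gamma\|\le C$. By (14), $\phi_0^{-1}\le CM$ and $\eta_0^2\le CM$. Therefore
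$$
z_0^2\le2R_0^2/\phi_0+2\eta_0^2\le C(1+z_0^2/N).
$$
For large $n$, all accepted candidates thus lie in a fixed compact subinterval of $(0,1)$. Lemma 5 completes the proof. ∎

### A.5 Proof of Proposition 4

Put $\varepsilon=\alpha/6$. With probability $1-\varepsilon$, let $Z=\operatorname{logit}Y$ be uniform on $[-0.1,0.1]$, and call the response *ordinary*. Otherwise, let $Z$ be uniform on $[-\Lambda-0.1,-\Lambda+0.1]$, and call it *extreme*. The absolute constant $\Lambda$ is chosen below. Since the precision is constant, we may use the score $S=|y-\mu|/\sqrt{\mu(1-\mu)}$.

**The fit.** Parametrize the model by $\phi$ and the shapes $a_g$ of the occupied levels $g$. In these parameters the log-likelihood has a negative definite Hessian. As in (9), a maximizer exists whenever some level contains two different responses. It is then unique and real analytic in the data. It satisfies
$$
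\psi(a_g)-\psi(b_g)=\bar z_g,\qquad \sum\{\psi(\phi)-\psi(b_i)\}=-\sum\log(1-y_i), \tag{15}
$$
where $\bar z_g$ is the mean of the $z_i$ in level $g$.

The function $\psi(a)-\log a$ is strictly increasing and lies in $(-1/a,0)$. Hence $\eta_g$ lies strictly between 0 and $\bar z_g$, unless both vanish. Moreover,
$$
|\bar z_g|\le|\eta_g|+1/a_g\le(1+1/\phi)/\mu_g\quad\text{if }\bar z_g<0. \tag{16}
$$

**There are no ties.** Fix the levels of all observations. The vectors $(z_0,\dots,z_n)$ that are constant within levels form a subspace of codimension at least two. Its complement is connected, and $S_i^2-S_j^2$ is analytic there for each $i\neq j$.

This function is not identically zero. To see this, set $z_j=1$, give the remaining coordinates other than $z_i$ distinct values in $(-1,1)$, and move $z_i$ from $-1$ to $1$. For large $n$, the path stays in the complement. All $|\eta_g|<1$ along it, so $S_j>0$ throughout, whereas $y_i-\mu_i$ changes sign.

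The zero set of a nonzero analytic function has measure zero. Thus the scores are almost surely distinct, and $\Pr(Y_0\in\mathcal C)=k/N$.

**A likely event.** Choose $c_0>0$ so that two independent ordinary responses differ by at least $c_0$ with probability at least $0.9$. Let $\mathcal E$ be the event that the following hold.

1. The new level contains between 1 and 19 training points, all ordinary.
2. At least $k$ training points belong to other levels that contain only ordinary points.
3. There are $n-k+1$ disjoint pairs of training points, each pair sharing a level and having responses at least $c_0$ apart.

By the Poisson limit, the probability of the first statement tends to at least $e^{-5\varepsilon}-e^{-5}-10^{-6}>0.8$.

The fraction of training points counted in the second statement converges in probability to $(1-\varepsilon)e^{-5\varepsilon}>1-\alpha$. Indeed, this is its limiting mean, and the pairwise covariances of the indicators tend to zero.

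For the third statement, pair the ordinary points within levels by their indices. With probability tending to one, there are at least $0.37n$ pairs, and at least $0.3n$ of them have the required gap. This exceeds $n-k+1\le N/4$. Thus $\Pr(\mathcal E)\ge0.8$ for large $n$.

**A rejected candidate.** Work on $\mathcal E$. The points in the second statement have $|z_i|,|\eta_i|\le0.1$, so the threshold is at most $0.1\cosh(0.05)<0.11$. For $z_0=-1$ we have $\eta_0\ge-0.55$, and therefore
$$
S_0\ge2\{\operatorname{expit}(-0.55)-\operatorname{expit}(-1)\}>0.19 .
$$
Thus $\operatorname{expit}(-1)\notin\mathcal C$.

**Every extreme candidate is accepted.** Remain on $\mathcal E$, and let the candidate be extreme. The right side of the second equation in (15) is less than $3N/4\le k$. Every term on the left is positive, and at least $k$ of them satisfy
$$
\psi(\phi)-\psi(b_i)\ge1/b_i-1/\phi=e^{\eta_i}/\phi\ge e^{-0.1}/\phi .
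$$
Hence $\phi>1/2$, and (16) gives $\mu_0\le3/(\Lambda/20-0.1)$.

In the new level, $z_0\le\bar z_g\le\eta_0$. It follows that $S_0\le\sqrt{\mu_0/(1-\mu_0)}<c_0$ for large $\Lambda$. Each pair in the third statement contains a score of at least $c_0$, so the threshold is at least $c_0$. The candidate is accepted.

**The loss.** On $\mathcal E$, an interval $I\subseteq\mathcal C$ misses either all ordinary values or all extreme values. Let $\pi$ be the probability that $Y_0$ is ordinary and accepted, given the training data and the new covariate. On $\mathcal E$, the conditional probability of $\{Y_0\in\mathcal C\setminus I\}$ is at least $\min(\pi,\varepsilon)\ge\varepsilon\pi$. Furthermore,
$$
\mathbb E(\pi\mathbf 1_{\mathcal E})\ge1-\alpha-\varepsilon-0.2>0.508 .
$$
Consequently, for all large $n$,
$$
\Pr(Y_0\in I)\le k/N-0.508\,\varepsilon\le1-\alpha-\alpha/12. \qquad\blacksquare
$$
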